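\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The spectral curve of a gated recurrent network from a sum over feedback loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Krishnamurthy, Can and Schwab obtained the curve that bounds the Jacobian spectral density of a large gated recurrent neural network, and from it the conditions for instability and marginal stability. They assume that the state is independent of the Gaussian couplings, and proceed by Hermitization and a self-consistent Born approximation. Here we give an elementary, self-contained proof under the same independence assumption, for states whose empirical law converges along with its second moments. The mean square of the characteristic polynomial is a positive sum over disjoint feedback loops, governed by a $2\times2$ gain matrix. Away from the real spectrum of the uncoupled network, we show that the support of any limiting spectral density is exactly the set where the Perron eigenvalue of this matrix is at least one, and that its boundary is the set where this eigenvalue equals one. The proof uses no Dyson equation, no free probability and no prior theorem on random matrices.
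\end{abstract}

\maketitle

\section{Introduction}

Gates allow a recurrent neural network (RNN) to modulate its own time constants and outputs. Krishnamurthy, Can and Schwab \cite{KCS} studied their effect in a randomly coupled network. Their central analytical result is the \emph{spectral curve}, the boundary of the support of the disorder-averaged eigenvalue density of the Jacobian. Their criteria for instability and marginal stability are read off from it. To derive the curve, they pass to a $6N\times6N$ Hermitian matrix, invoke the self-consistent Born approximation, invert the Dyson equation symbolically, and take a singular limit of six coupled equations. Related calculations treat structured additive networks \cite{AFM} and discrete-time gated networks \cite{CKS}.

Prior rigorous work shows what it takes to complete a derivation of this kind. One must justify the Dyson equation, control the small singular values, and show that the density does not vanish anywhere inside the curve. Alt and Kr\"uger \cite{AK} do this for independent entries with a variance profile and a diagonal deformation, and Collins \emph{et al.} \cite{CKMYZ} do it for polynomials in GUE matrices. The method closest to ours is that of Han and Song \cite{HS}. Following a proposal of Fyodorov \cite{Fyo}, they compare the logarithm of a determinant with the logarithm of its second moment. They use a fourth-moment bound and a concentration inequality, and for general profiles they identify the limit through the Dyson equation. These theorems are not stated for the gated Jacobian, in which one coupling matrix occurs in two blocks with different diagonal factors. We know of no earlier complete proof for this model.

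In this work, we obtain the curve from the second moment alone. That moment is a sum over feedback loops, and the curve is the place where a geometric series of loops diverges. This short calculation replaces the derivation in Ref.~\cite{KCS}. Two further arguments supply what that derivation leaves unproved. Completing a square in the heat equation shows that the second moment gives the typical size of the determinant. A conditional variance bound shows that eigenvalues fill the inside of the curve. We state the results in the main text and prove the lemmas in the appendices.

\section{The gated network and its Jacobian}

The model of Ref.~\cite{KCS} has $N$ units, each with an internal state $h_i$, an \emph{update} gate variable $z_i$ and an \emph{output} gate variable $r_i$. Omitting the additive inputs,
\begin{equation}
\dot h_i=\sigma_z(z_i)(R_i-h_i),\qquad
\tau_x\dot x_i=-x_i+\sum_jJ^x_{ij}\phi(h_j)\quad(x=z,r),
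\end{equation}
where $R_i=\sum_jJ^h_{ij}\phi(h_j)\sigma_r(r_j)$, $\phi$ is the activation, $\sigma_z,\sigma_r$ take values in $[0,1]$, and $\tau_z,\tau_r>0$. The entries of $J^h,J^z,J^r$ are independent real $\mathcal N(0,1/N)$ variables. Write $[x]$ for the diagonal matrix with entries $x_i$. The Jacobian is
\begin{equation}\label{eq:D}
\mathcal D=\begin{pmatrix}
[\sigma_z]\bigl(-1+J^h[\phi'\sigma_r]\bigr)&[d]&[\sigma_z]J^h[\phi\sigma_r']\\
\tau_z^{-1}J^z[\phi']&-\tau_z^{-1}&0\\
\tau_r^{-1}J^r[\phi']&0&-\tau_r^{-1}
\end{pmatrix},
\end{equation}
with $d_i=\sigma_z'(z_i)(R_i-h_i)$. The matrix $[d]$ is called $\mathbb D$ in Ref.~\cite{KCS}, and it vanishes at a fixed point. We make two assumptions throughout.

(H1) The diagonal matrices in Eq.~\eqref{eq:D} are independent of the couplings. We condition on them and treat them as deterministic.

(H2) The values of $\phi,\phi',\sigma_r'$ are uniformly bounded. The empirical law of $(\phi,\phi',\sigma_z,\sigma_r,\sigma_r',d)$ over the units converges weakly to a law with average $\langle\cdot\rangle$, and $N^{-1}\sum_id_i^2\to\langle d^2\rangle<\infty$.

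The first is the \emph{local chaos} hypothesis of Ref.~\cite{KCS}. The second makes precise the replacement there of empirical averages by steady-state averages. Binary update gates, saturated units and unbounded $d_i$ are all allowed.

Let $\Lambda\subset(-\infty,0]$ be any compact set, independent of $N$, that contains the eigenvalues $-\sigma_z(z_i)$, $-1/\tau_z$, $-1/\tau_r$ of the uncoupled network. We work on $\Omega=\mathbb C\setminus\Lambda$. The set $\Lambda$ contains the poles of the formulas below, and it can carry eigenvalues unrelated to the curve. At a fixed point, for example, $-1/\tau_z$ always has multiplicity at least $N$.

\section{How the loop gain fixes the spectral curve}

For $\lambda\in\Omega$, give each unit three transfer functions and a \emph{gain matrix}:
\begin{equation}\label{eq:g}
a=\frac{\phi'\sigma_z}{\lambda+\sigma_z},\quad
b=\frac{\phi' d}{(\lambda+\sigma_z)(1+\tau_z\lambda)},\quad
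c=\frac{\phi\sigma_r'}{1+\tau_r\lambda},\qquad
g=\begin{pmatrix}\sigma_r^2|a|^2&\sigma_r^2|b|^2+|c|^2\\ |a|^2&|b|^2\end{pmatrix}.
\end{equation}
Put $\Gamma_N=N^{-1}\sum_ig_i$ and $\Gamma=\langle g\rangle$. By (H2), $d^2$ is uniformly integrable over the units, so $\Gamma_N\to\Gamma$ locally uniformly on $\Omega$. A nonnegative $2\times2$ matrix has real eigenvalues. We call the larger eigenvalue $\rho(\lambda)$ of $\Gamma(\lambda)$ the \emph{loop gain}.

Let $n_N(U)$ be the number of eigenvalues $\lambda_k$ of $\mathcal D$ in $U$, with multiplicity, and let $\mu_N=\E n_N/(3N)$ be the averaged spectral density. The sequence $\mu_N$ is tight, since $\E\sum_k|\lambda_k|^2\le\E\Tr\mathcal D^T\mathcal D=O(N)$.

\begin{theorem}
Assume (H1) and (H2), and let $\lambda_0\in\Omega$.

(i) If $\rho(\lambda_0)<1$, then $\E n_N(U)=O(\log N)$ for some neighborhood $U$ of $\lambda_0$.

(ii) If $\rho(\lambda_0)\ge1$, then for every neighborhood $U$ of $\lambda_0$ there is $\eta>0$ with $\mathbb P(n_N(U)\ge\eta N)\to1$.

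\noindent Within $\Omega$, every limit point $\mu$ of $\mu_N$ has support $\{\rho\ge1\}$, and the boundary of this support is $\{\rho=1\}$.
\end{theorem}

On the boundary we have $\det(1-\Gamma)=0$, that is,
\begin{equation}\label{eq:curve}
\bigl(1-\langle\sigma_r^2|a|^2\rangle\bigr)\bigl(1-\langle|b|^2\rangle\bigr)
=\langle|a|^2\rangle\bigl(\langle\sigma_r^2|b|^2\rangle+\langle|c|^2\rangle\bigr).
\end{equation}
This is, term by term, the most general form of the spectral curve in Appendix A of Ref.~\cite{KCS}, written there as $(1-\gamma_1)(1-\gamma_4)=\gamma_2(\gamma_3+\gamma_5)$. The theorem also selects the branch: a solution at which only the smaller eigenvalue of $\Gamma$ equals one lies in the interior of the support.

For the proof, let $\mathcal D_0$ be the matrix \eqref{eq:D} with $J^h=J^z=J^r=0$, and define on $\Omega$
\begin{equation}
F(\lambda)=\frac{\det(\lambda-\mathcal D)}{\det(\lambda-\mathcal D_0)},\qquad Z(\lambda)=\E|F(\lambda)|^2 .
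\end{equation}
The following four facts are proved in Appendices \ref{app:loops}--\ref{app:sep}, in order. Here $\Delta$ is the Laplacian in $\lambda$.

\begin{lemma}\label{lem:out}
We have $Z\ge1$. If $\Gamma_N(\lambda)$ has spectral radius less than one, then $Z\le1/\det(1-\Gamma_N)$.
\end{lemma}

\begin{lemma}\label{lem:typ}
For all $N$ and all $\lambda\in\Omega$, $\ \E\bigl|\log|F|^2-\log Z\bigr|\le12\log N+29$.
\end{lemma}

\begin{lemma}\label{lem:in}
If $\lambda_0$ is not real and $\rho(\lambda_0)>1$, there are $\eta>0$ and a disc about $\lambda_0$ on which $\Delta\log Z\ge\eta N$ for all large $N$.
\end{lemma}

\begin{lemma}\label{lem:sep}
Every point of $\Omega$ with $\rho=1$ is a limit of points with $\rho<1$ and of points with $\rho>1$.
\end{lemma}

\begin{proof}[Proof of the theorem]
The eigenvalues in $\Omega$ are the zeros of $F$, and $\Delta\log|\lambda|^2=4\pi\delta_0$. For smooth $\psi$ with compact support in $\Omega$, Lemma \ref{lem:typ} therefore gives
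\begin{equation}
\sum_k\psi(\lambda_k)=\frac1{4\pi}\int\Delta\psi\,\log|F|^2
=\frac1{4\pi}\int\Delta\psi\,\log Z+\mathcal E_N,\qquad \E|\mathcal E_N|=O(\log N).
\end{equation}
In case (i), Lemma \ref{lem:out} shows that $\log Z=O(1)$ near $\lambda_0$. Take $\psi\ge0$ supported there and equal to one on a smaller neighborhood. In case (ii), Lemma \ref{lem:sep} and the continuity of $\rho$ give a nonreal interior point of $U$ with $\rho>1$. Take a nonzero $\psi$, with $0\le\psi\le1$, supported in $U$ and in the disc that Lemma \ref{lem:in} provides at this point. Then $\int\Delta\psi\,\log Z=\int\psi\,\Delta\log Z\ge\eta N\int\psi$, and Markov's inequality gives (ii). Parts (i) and (ii) identify the support, and Lemma \ref{lem:sep} identifies its boundary.
\end{proof}

\section{Stability and marginal stability follow from the curve}

\subsection{The curve in a mean-field state}

Suppose that $r$ is independent of $(h,z,d)$ in the limiting law, as in the mean-field theory of Ref.~\cite{KCS}. Then $\det\Gamma=-\langle|a|^2\rangle\langle|c|^2\rangle\le0$, so the smaller eigenvalue of $\Gamma$ is nonpositive. Hence $\rho-1$ has the sign of $S-1$, where
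\begin{equation}
S=1-\det(1-\Gamma)=
\left(\langle\sigma_r^2\rangle+\frac{\langle\phi^2\sigma_r'^{\,2}\rangle}{|1+\tau_r\lambda|^2}\right)
\left\langle\frac{\phi'^{\,2}\sigma_z^2}{|\lambda+\sigma_z|^2}\right\rangle
+\frac1{|1+\tau_z\lambda|^2}\left\langle\frac{d^2\phi'^{\,2}}{|\lambda+\sigma_z|^2}\right\rangle .
\end{equation}
There is no second branch, and the boundary in $\Omega$ is the whole set $S=1$. At a fixed point, where $d=0$ and $h,z,r$ are independent, this is Eq.~(5) of Ref.~\cite{KCS}:
\begin{equation}\label{eq:fp}
S(\lambda)=\langle\phi'^{\,2}\rangle
\left(\langle\sigma_r^2\rangle+\frac{\langle\phi^2\rangle\langle\sigma_r'^{\,2}\rangle}{|1+\tau_r\lambda|^2}\right)
\left\langle\frac{\sigma_z^2}{|\lambda+\sigma_z|^2}\right\rangle=1 .
\end{equation}

\subsection{Conditions for instability and marginal stability}

At such a fixed point, let $f_z$ be the probability of $\sigma_z>0$ in the limiting law, and put
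\[
\mathcal K=\langle\phi'^{\,2}\rangle\bigl(\langle\sigma_r^2\rangle+\langle\phi^2\rangle\langle\sigma_r'^{\,2}\rangle\bigr).
\]
For $\re\lambda>0$ we have $S(\lambda)<f_z\mathcal K$, unless both sides vanish. Also $S(\lambda)\to f_z\mathcal K$ as $\lambda\downarrow0$. Thus $\mu$ has mass in the open right half-plane exactly when $f_z\mathcal K>1$. A sigmoidal gate of finite gain has $f_z=1$, which gives the instability condition $\mathcal K>1$, Eq.~(6) of Ref.~\cite{KCS}.

A binary gate has $f_z=\langle\sigma_z\rangle$, and we can take $\Lambda=\{0,-1,-1/\tau_z,-1/\tau_r\}$. Each closed gate gives a zero row of $\mathcal D$, so $\mu(\{0\})\ge(1-f_z)/3$. The last average in Eq.~\eqref{eq:fp} is $f_z/|1+\lambda|^2$, which is continuous at zero. If $\langle\sigma_z\rangle\mathcal K<1$, the rest of the support therefore lies in a half-plane $\re\lambda\le-\eta<0$. This is the condition for marginal stability, Eq.~(8) of Ref.~\cite{KCS}.

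\section{Discussion}

\emph{Source of the simplification:} Hermitization describes the spectrum through a nonlinear system of equations, and finds the curve where its solution degenerates. The second moment is instead an explicit sum of positive terms. Outside the curve that sum is bounded by a geometric series. Inside, the Laplacian of its logarithm is a variance, which can be bounded below without being computed. Lemma \ref{lem:typ} is uniform in the state, so closed gates and saturated units need no separate treatment.

\emph{Scope of the result:} Like the original result, the theorem assumes local chaos and concerns the spectral density. We do not derive (H1) from the dynamics, and we do not exclude individual outlying eigenvalues. We determine the support in $\Omega$ of every limiting density without computing the density itself. The dynamical mean-field results of Ref.~\cite{KCS} on Lyapunov exponents and the discontinuous transition are separate, and are not treated here.

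\appendix

\section{Details of the loop expansion}\label{app:loops}

Here we prove Lemma \ref{lem:out}. The same use of orthogonality appears in Refs.~\cite{BCG,HS} for matrices with independent entries.

Eliminate the $z$ and $r$ blocks of $\lambda-\mathcal D$ by a Schur complement, divide by $[\lambda+\sigma_z]$, and move the common right factor $[\phi']$ to the left using $\det(1-AB)=\det(1-BA)$. This gives
\begin{equation}\label{eq:F}
F=\det\Bigl(1-[b]J^z-[a]J^h\bigl([\sigma_r]+[c]J^r\bigr)\Bigr)=\det(1-X),\qquad
X=\begin{pmatrix}0&[\sigma_r]+[c]J^r\\ {}[a]J^h&[b]J^z\end{pmatrix}.
\end{equation}
View $X$ as a directed multigraph with two vertices $u_i,v_i$ for each unit. It has \emph{internal} edges $u_i\to v_i$ with amplitude $\sigma_r(r_i)$, and three kinds of \emph{random} edges, with amplitudes
\[
v_i\to u_j:\ a_iJ^h_{ij},\qquad v_i\to v_j:\ b_iJ^z_{ij},\qquad u_i\to v_j:\ c_iJ^r_{ij}.
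\]
The permutation expansion writes $\det(1-X)$ as a signed sum of products of amplitudes, with one term for each family $\omega$ of vertex-disjoint directed cycles, or \emph{loops}.

The random edges of $\omega$ determine $\omega$: the internal edge at $i$ is used exactly when a random edge enters $u_i$ and none leaves it. Different families thus give different square-free monomials in the couplings, and these are orthogonal. Therefore
\begin{equation}\label{eq:Z}
Z=\sum_\omega|A_\omega(\lambda)|^2,
\end{equation}
where $A_\omega$ is the product of the amplitudes with each coupling replaced by $N^{-1/2}$. We call $|A_\omega|^2$ the \emph{weight} of $\omega$, and define the weight of a walk in the same way. The empty family gives $Z\ge1$.

Between two random edges, a walk passes through one unit $i$. The entries of $g_i/N$ are the total weights of these passages, including the outgoing edge. The row records whether the walk arrived at $u_i$ or $v_i$, and the column whether it leaves for a given $u_j$ or $v_j$. So the closed walks that start after a marked random edge and pass through the units $i_1,\dots,i_\ell$ have total weight
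\begin{equation}\label{eq:walk}
N^{-\ell}\Tr(g_{i_1}\cdots g_{i_\ell}).
\end{equation}
Every loop contains a random edge, and a loop with $\ell$ of them can be marked in $\ell$ ways. Dropping the disjointness constraint and using $1+x\le e^x$, we get
\[
\log Z\le\sum_{\text{loops}}\text{weight}\le\sum_{\ell\ge1}\frac{\Tr\Gamma_N^\ell}{\ell}=-\log\det(1-\Gamma_N)
\]
whenever $\Gamma_N$ has spectral radius less than one. \qed

\section{Details of the comparison with the second moment}\label{app:typ}

Here we prove Lemma \ref{lem:typ}. Define the \emph{gap} of a nonnegative random variable $W$ to be $\log\E W-\E\log W$. Let $J$ be one coupling matrix. We first show that
\begin{equation}\label{eq:gap}
|\det(M_0+J)|^2\ \text{has gap at most}\ 4\log N+9\quad\text{for every }M_0\in\mathbb C^{N\times N}.
\end{equation}
The evolution of a regularized determinant under matrix Brownian motion, and its Hamilton--Jacobi limit, are known \cite{Burda,Hall,EKY}. We need only a one-sided, finite-$N$ form of the associated Hopf--Lax formula.

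\subsection{One coupling matrix}

Let $\Phi(M,\epsilon)=\log\det(M^*M+\epsilon)$, $Q=(M^*M+\epsilon)^{-1}$ and $T=\Tr Q=\partial_\epsilon\Phi$. Differentiating twice in the real part of $M_{ij}$ gives
\[
\tfrac12\partial_{ij}^2\Phi=Q_{jj}\bigl(1-(MQM^*)_{ii}\bigr)-\re\bigl((MQ)_{ij}^2\bigr).
\]
Since $\Tr MQM^*=N-\epsilon T$ and $\sum_{ij}|(MQ)_{ij}|^2\le T$, we have $\tfrac12\sum_{ij}\partial_{ij}^2\Phi\ge\epsilon T^2-T$.

Fix $t\in[0,1]$. For $0\le s\le1$, set
\[
M_s=M_0+\sqrt s\,J,\qquad \theta=1+N^{-2}-s,\qquad \epsilon_s=\theta/N+t\theta^2 .
\]
This choice satisfies $d\epsilon_s/ds-1/N=-2\epsilon_s/\theta$. As $\epsilon_s\ge N^{-3}$, the derivatives of $\Phi$ above are bounded. Gaussian integration by parts and completion of the square give
\[
\frac{d}{ds}\E\Phi(M_s,\epsilon_s)\ge\epsilon_s\,\E\left[\frac{T^2}N-\frac{2T}\theta\right]\ge-\frac{N\epsilon_s}{\theta^2}=-Nt-\frac1\theta .
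\]
Integrating, and using $\epsilon_0\ge t$, we find $\E\Phi(M_1,\epsilon_1)\ge\Phi(M_0,t)-Nt-\log(1+N^2)$.

The remaining regularization $\epsilon_1\le2N^{-3}$ is removed by a standard distance argument (cf.~\cite{SST}). Almost surely $M_1$ is invertible, and $((M_1^*M_1)^{-1})_{jj}=D_j^{-2}$, where $D_j$ is the distance from column $j$ to the span of the others. Hadamard's inequality gives
\[
\Phi(M_1,\epsilon_1)-\Phi(M_1,0)\le\sum_j\log(1+\epsilon_1/D_j^2).
\]
Condition on the other columns. The inner product of column $j$ with a unit normal to their span has modulus $D_j$. Its real or its imaginary part is Gaussian with variance at least $1/(2N)$, and so has density at most $\sqrt{N/\pi}$. Since $\int_{\mathbb R}\log(1+\epsilon/y^2)\,dy=2\pi\sqrt\epsilon$, the sum has mean at most $2N\sqrt{\pi N\epsilon_1}<6$. Hence
\begin{equation}\label{eq:lower}
\E\log|\det(M_0+J)|^2\ge V-\log(1+N^2)-6,\qquad V=\max_{0\le t\le1}\bigl(\Phi(M_0,t)-Nt\bigr).
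\end{equation}

The same number $V$ bounds the second moment from above. Let $e_k$ be the sum of the squared moduli of the minors of $M_0$ of size $N-k$, so that $\det(M_0^*M_0+t)=\sum_ke_kt^k$ by the Cauchy--Binet formula. Distinct minors of $J$ are orthogonal, and those of size $k$ have second moment $k!/N^k$. Expanding in these minors and using $k!\le e\sqrt N(k/e)^k$, with $0^0=1$, we get
\[
\E|\det(M_0+J)|^2=\sum_{k=0}^N\frac{k!}{N^k}e_k
\le e\sqrt N\sum_{k=0}^Ne^{-k}\Bigl(\frac kN\Bigr)^ke_k\le e\sqrt N(N+1)\,e^V .
\]
The last step takes $t=k/N$ in the $k$th term. Together with Eq.~\eqref{eq:lower}, this proves Eq.~\eqref{eq:gap}.

The same bound holds for the gap of $|\det(1+KJ)|^2$, for every complex $K$. If $K$ is invertible, take $M_0=K^{-1}$, since constant factors do not change the gap. Otherwise take invertible $K_n\to K$. The second moments converge. The logarithms are bounded above by the integrable variable $2N\log(1+\sup_n\|K_n\|\,\|J\|)$, so Fatou's lemma gives
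$\E\log|\det(1+KJ)|^2\ge\limsup_n\E\log|\det(1+K_nJ)|^2$.

\subsection{Three coupling matrices}

Fix two of the coupling matrices and call the third $J$. By Eq.~\eqref{eq:F}, $F$ has the form $\det(B-LJR)$. The matrix $B$ is almost surely invertible, because $\det B$ is a polynomial in the other two couplings that equals one when they vanish. So $F=\det B\,\det(1-RB^{-1}LJ)$, and $W=|F|^2$ has gap at most $4\log N+9$ in each coupling matrix separately.

Such bounds add. Let $\E_1,\E_2$ average over two independent variables, in which the gaps of $W$ are at most $\kappa_1,\kappa_2$. Then
\[
e^{-\kappa_2}\,\E_1\E_2W\le\E_1e^{\E_2\log W}\le e^{\E_2\log\E_1W}\le e^{\kappa_1}\,e^{\E_1\E_2\log W}.
\]
The middle inequality is the concavity of the geometric mean. To check it, put $W'=W/(\E_1W+\epsilon)$, note that $\E_1e^{\E_2\log W'}\le\E_1\E_2W'\le1$ by Jensen's inequality, and let $\epsilon\downarrow0$.

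Applying this twice shows that $Y=\log(|F|^2/Z)$ satisfies $-\E Y\le12\log N+27$. Its positive part satisfies $\E Y_+\le\E e^Y=1$. Thus $\E|Y|=2\E Y_+-\E Y\le12\log N+29$. \qed

\section{Details of the lower bound inside the curve}\label{app:in}

Here we prove Lemma \ref{lem:in}. By conjugation symmetry we may take $\im\lambda_0>0$. We work on a small closed disc $\mathcal B$ about $\lambda_0$ in the upper half-plane. The constants below are positive and do not depend on $N$ or on $\lambda\in\mathcal B$.

Choose a family of loops at random, with probability $\mathbf P(\omega)=|A_\omega|^2/Z$. Each $A_\omega$ is holomorphic on $\Omega$, and vanishes either identically or nowhere. Differentiating Eq.~\eqref{eq:Z} gives
\begin{equation}\label{eq:var}
\tfrac14\Delta\log Z=\mathbf E\left|\frac{A_\omega'}{A_\omega}\right|^2-\left|\mathbf E\frac{A_\omega'}{A_\omega}\right|^2\ge\Var H,
\qquad H=\im\frac{A_\omega'}{A_\omega}.
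\end{equation}
Call a unit \emph{occupied} if a loop visits it. Write $H=\sum_iH_i$, where $H_i$ comes from the random edges leaving unit $i$. Each such edge contributes one or two factors $1/(\lambda-p)$ to $A_\omega$, with $p\in\Lambda$, and each factor adds $\im\lambda/|\lambda-p|^2$ to $H$. Hence $H_i=0$ at an empty unit, and $H_i\ge\eta_0$ at an occupied one. We show that many units are occupied, and then that many pairs of units fluctuate independently.

\subsection{A gain above one forces many occupied units}

Choose $\kappa<1$ with $\kappa\rho(\lambda_0)>1$. By continuity and uniform integrability, we can shrink $\mathcal B$ and choose $\delta>0$ so that, for large $N$,
\[
\frac1N\sum_{i\notin I}g_i(\lambda)\ge\kappa\,\Gamma(\lambda_0)\quad\text{entrywise, whenever }\lambda\in\mathcal B\text{ and }|I|\le2\delta N .
\]
Let $m(\omega)$ be the number of occupied units, and let $\ell$ be the largest even integer not exceeding $\delta N$. Suppose that $m(\omega)\le\delta N$. Sum Eq.~\eqref{eq:walk} over distinct empty units, one index at a time. This shows that the marked loops through $\ell$ distinct empty units have total weight at least $\Tr(\kappa\Gamma(\lambda_0))^\ell\ge(\kappa\rho(\lambda_0))^\ell$.

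Adding such a loop to $\omega$ produces a family with one marked edge, from which both $\omega$ and the marked loop can be recovered. A family has at most $2N$ edges. Comparing total weights gives
\begin{equation}\label{eq:occ}
\mathbf P(m\le\delta N)\le2N\bigl(\kappa\rho(\lambda_0)\bigr)^{-\ell}\longrightarrow0 .
\end{equation}

\subsection{The units decouple}

The \emph{type} of a unit records the kinds of edges that leave its two vertices. There are eight types. Define the \emph{charge} of unit $i$ to be the number of edges entering $u_i$ minus the number of $a$-edges leaving $v_i$. Labelled by their weights, without the factors $1/N$, the types are
\[
\begin{array}{ll}
\text{charge }0:&1\ \text{(empty)},\quad|b|^2,\quad\sigma_r^2|a|^2,\quad|c|^2|a|^2;\\
\text{charge }{+1}:\quad&|c|^2,\quad\sigma_r^2|b|^2,\quad|c|^2|b|^2;\\
\text{charge }{-1}:&|a|^2 .
\end{array}
\]
The type fixes which of $u_i,v_i$ must receive a random edge, and a unit receives as many random edges as it sends. An assignment of types therefore comes from a family exactly when the total charge is zero. Suppose it has $k_1$ edges of kind $a$ and $k_2$ of kind $b$ or $c$. Matching these edges to their target vertices gives $k_1!\,k_2!$ families, and $k_1,k_2\le N$. The assignment thus has probability proportional to $k_1!\,k_2!\,N^{-k_1-k_2}$ times the product of the listed weights.

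Use $k!/N^k=N\int_0^\infty e^{-Nt}t^k\,dt$ to introduce two auxiliary random variables $t_1,t_2$. Given $t_1,t_2$, the types are independent variables conditioned on total charge zero. Their weights are those listed, with $|a|^2$ multiplied by $t_1$, and $|b|^2,|c|^2$ each multiplied by $t_2$. Given the types, $t_\alpha$ has mean $(k_\alpha+1)/N\le2$. So the event $t_1+t_2\le8$ has conditional probability at least $1/2$.

\subsection{Occupied units give variance}

Choose $d_0$ so that at most $\delta N/6$ units have $|d_i|>d_0$. Call a pair of units \emph{active} if both are occupied, both have $|d_i|\le d_0$, and their charges sum to zero.

Fix a partition of the units into pairs, with one unit left over if $N$ is odd. Condition on $t_1,t_2$, on the total charge of each pair, and on the type of the leftover unit. The pairs are then independent. Suppose that $t_1+t_2\le8$, and consider a pair $\{i,j\}$ of total charge zero with $|d_i|,|d_j|\le d_0$. Its joint types have bounded weights, and the doubly empty one has weight one. So $H_i+H_j=0$ with conditional probability at least $\eta_1$, whereas $H_i+H_j\ge\eta_0$ if the pair is active.

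A variance is half the mean squared difference of two independent copies. The conditional variance of $H_i+H_j$ is therefore at least $\eta_1\eta_0^2$ times the conditional probability that the pair is active. For all other pairs this bound is trivial. Summing, and using the law of total variance, we obtain
\[
\Var H\ge\tfrac12\eta_1\eta_0^2\;\mathbf E\,\#\{\text{active pairs in the partition}\}.
\]
Now average over all partitions. Any given pair occurs with probability at least $1/N$, so
\[
\Var H\ge\frac{\eta_1\eta_0^2}{2N}\;\mathbf E\,\#\{\text{all active pairs}\}.
\]
If $m>\delta N$, then either at least $\delta N/3$ occupied units have charge zero, or at least $\delta N/3$ have charge $+1$ and equally many have charge $-1$. After discarding the units with $|d_i|>d_0$, there remain at least $\frac12\frac{\delta N}6\bigl(\frac{\delta N}6-1\bigr)$ active pairs in either case. By Eq.~\eqref{eq:occ}, $\Var H\ge\eta N$ for large $N$, and Eq.~\eqref{eq:var} completes the proof. \qed

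\section{The curve separates the two regions}\label{app:sep}

Here we prove Lemma \ref{lem:sep}. Each entry of $\Gamma$ is a nonnegative mixture of the functions $|\lambda-p|^{-2}$ and $|\lambda-p|^{-2}|\lambda-p'|^{-2}$, with $p,p'\in\Lambda$. Increasing $|\im\lambda|$ multiplies these by factors that are uniformly less than one. So $\rho$, where positive, decreases strictly with $|\im\lambda|$. This proves the lemma at nonreal points, and gives points with $\rho<1$ near real ones.

Near a real point of $\Omega$, the logarithms of the same functions have second derivative at least $2\eta>0$ along the real axis. The nonzero entries of $e^{-\eta x^2}\Gamma(x)$ are therefore log-convex. Sums, products, positive powers and limits preserve log-convexity, so $e^{-\eta x^2}\rho(x)=\lim_n\bigl(\Tr(e^{-\eta x^2}\Gamma(x))^{2n}\bigr)^{1/(2n)}$ is log-convex too; this is Kingman's argument \cite{King}. Thus $\log\rho$ is strictly convex along the real axis and has no local maximum, which gives nearby points with $\rho>1$. \qed

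\end{document}
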